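\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kl}{\operatorname{kl}}

\title{The Votes of Encoded Bernoulli Sequences Are Almost Independent: Sharp Error Control for Stable Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The encoding approach to change point detection cuts the sample space into $V$ cells, runs a detector on the 0-1 sequence of visits to each cell, and lets the cells vote. Its error control treats the votes as independent, although the sequences are strongly dependent. We determine the price of doing so. For a homogeneous sample and disjoint cells, the joint law of the votes is at most $C\sqrt V$ times a product law, whose marginals differ from the true ones by at most $\frac12\log V+C$ in total. The constant $C$ does not depend on the length of the series, the distribution or the detectors, and the cells may be learned from the same data. The factor $\sqrt V$ is optimal. The underlying inequality extends the Bregman--Minc bound for permanents, with its sharp logarithmic term, to arbitrary families of sets of any size. It also allows change points and overlapping cells. As a consequence, stability detection has finite-sample error bounds with asymptotically optimal exponents, for every base detector.

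\section{Introduction}

A change point analysis is most useful when it comes with a bound on the number of false discoveries. Such bounds are hard to obtain when the observations are multivariate and nothing is known about their distribution. Recent work obtains error control by designing the test and its calibration together (Davis and Walther, 2026; Hore and Ramdas, 2026; Wei et al., 2026).

Stability selection takes another route. It runs an arbitrary base method many times and keeps what is selected often (Meinshausen and B\"uhlmann, 2010; Shah and Samworth, 2013). With disjoint subsamples the votes are independent and the error bounds become exponential (Beinrucker et al., 2016). Wang and Hsieh (2021) proposed to split the \emph{sample space} instead of the sample. Each of $V$ cells turns the series into a Bernoulli sequence, and a detector for Bernoulli sequences casts the vote of that cell. One split then serves two purposes: it reduces a nonparametric problem to parametric ones, and it supplies the replicates. Their Theorem~3 states error bounds that decay exponentially in $V$.

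The proof of that theorem applies Chernoff's inequality on the ground that disjoint cells give independent votes. They do not. When the cells cover the space, each sequence is determined by the others, and two complementary cells can cast identical votes. There is one constraint at each of the $N$ time points, and $N$ may be arbitrarily large compared with $V$. This leads to a basic question about random partitions: how dependent can arbitrary statistics of the different blocks be?

Existing tools give partial answers. Negative association (Dubhashi and Ranjan, 1998) needs monotone statistics. A change point vote is not monotone, since neither the all-zero nor the all-one sequence contains a change. The classical Poisson comparison concerns cell counts and loses a factor $e\sqrt N$ (Mitzenmacher and Upfal, 2005). For blocks of equal size, Frankl and Kupavskii (2022) bound the probability of a deviation $x$ in the number of blocks lying in a given family by $2e^{-x^2/(8V)}$. The Brascamp--Lieb inequality for permutations gives $\E\prod_jf_j\le\prod_j\|f_j\|_2$ for arbitrary functions of the blocks (Carlen et al., 2006; Barthe et al., 2011; Caputo and Salez, 2024). For $V$ fair votes this bounds the probability of a given outcome by $2^{-V/2}$, against $2^{-V}$ under independence. Much more is known when each block is a single point (Bregman, 1973; Bristiel and Caputo, 2021; Han and Niles-Weed, 2024), and Luria (2017) extended Bregman's bound asymptotically to hypergraphs with fixed edge size and small codegrees. In the encoding approach the blocks have unbounded size.

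We close this exponential gap. Let $Y=(Y_1,\dots,Y_V)$ be the votes of disjoint cells on a homogeneous sample. We show that there are independent votes $Y'_j$ such that, for every event $A$,
\begin{equation}\label{eq:intro}
P(Y\in A)\le C\sqrt V\,P(Y'\in A),\qquad \sum_{j}|\E Y_j-\E Y_j'|\le\tfrac12\log V+C .
\end{equation}
For learned cells the probabilities are conditional on the cell sizes. The factor $\sqrt V$ cannot be improved. The main result, Theorem~\ref{thm:main}, is a product inequality that implies \eqref{eq:intro} and also covers change points and overlapping cells. Its proof replaces the expectation in each cell by a nonlinear expectation under which the cells decouple, and then measures the cost of this replacement on a single sequence. We borrow the random order of exposure from Radhakrishnan (1997), the duality between entropy and product inequalities from Carlen and Cordero-Erausquin (2009), and a summation device from Garsia (1973).

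Section~2 treats a single Bernoulli sequence. Section~3 proves the product inequality, the comparison with independent votes, and their sharpness. Section~4 gives the error control for stability detection. Section~5 gives weights with explicit constants and a distribution-free scan.

\section{A Single Bernoulli Sequence}

\subsection{Background}

Throughout, $C$ denotes an absolute constant that may change from line to line. For $a,q\ge0$ let $h(a,q)=a\log(a/q)-a+q$, with $h(0,q)=q$ and $h(a,0)=\infty$ for $a>0$. This function is nonnegative, jointly convex and homogeneous, hence subadditive. The Bernoulli divergence is $\kl(a,q)=h(a,q)+h(1-a,1-q)$. We also write
\[
\eta(p)=\tfrac p2\log\tfrac1p,\qquad \eta(0)=0 .
\]

For $q\in[0,1]$, $x,y>0$ and $z=x/y$, define
\begin{equation}\label{eq:T}
T_q(x,y)=\max_{0\le a\le1}x^ay^{1-a}e^{-h(a,q)}=
\begin{cases}y\,e^{q(z-1)},& qz\le1,\\ qx\,e^{1-q},& qz\ge1.\end{cases}
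\end{equation}
The maximum is attained at $a=\min(qz,1)$. The function $T_q$ is nondecreasing and homogeneous, and $T_q(x,x)=x$. It is convex, because $z\mapsto T_q(z,1)$ is an exponential continued by its tangent line. Moreover,
\begin{equation}\label{eq:Tb}
\max\{qx+(1-q)y,\;ye^{-q}\}\le T_q(x,y)\le\min\{ye^{q(z-1)},\;e\max(qx,y)\}.
\end{equation}

Let $\xi=(\xi_1,\dots,\xi_n)$ be a random 0-1 word with natural filtration $(\mathcal F_s)$, and let $q_s=P(\xi_{s+1}=1\mid\mathcal F_s)$. For a positive function $g$, define backwards in time
\begin{equation}\label{eq:u}
u_n=g(\xi),\qquad u_s=T_{q_s}(x_s,y_s),\qquad \cT g=u_0 .
\end{equation}
Here $x_s$ and $y_s$ are the values of $u_{s+1}$ when $\xi_{s+1}$ is $1$ and $0$. If only one continuation is possible, both denote its value. By \eqref{eq:Tb}, $(u_s)$ is a supermartingale, and it stays between $\min g$ and $\max g$. We consider two laws.
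\begin{itemize}
\item[(I)] The letters are independent. Put $p=\max_sq_s$ and $\bar\cT=\cT$.
\item[(U)] The word is uniform among those with $pn$ ones. Let $\bar\cT g$ be the average of $\cT(g\circ\sigma)$ over all permutations $\sigma$ of the $n$ positions.
\end{itemize}
In both cases $\bar\cT$ is monotone. By convexity and homogeneity,
\begin{equation}\label{eq:sub}
\bar\cT(b+cg)\le b+c\,\bar\cT g\qquad(b\ge0,\ c>0).
\end{equation}
Our aim is to bound $\bar\cT g-\E g$ uniformly in $n$.

\subsection{Two Elementary Bounds}

The first lemma bounds the cost of one step of \eqref{eq:u} by quantities that will telescope.

\begin{lemma}\label{lem:step}
Let $0<q\le1/4$, $0\le q'\le q$ and $x,y\in(0,1]$. Put $T=T_q(x,y)$, $\bar u=qx+(1-q)y$, and
\[
G=\log T-q'\log x-(1-q')\log y,\qquad J=\sqrt{\bar u}-q\sqrt x-(1-q)\sqrt y .
\]
Then
\[
T-\bar u\le\tfrac q2\,G+\tfrac12(q-q')^2+8qJ+64q^{3/2}J/\bar u .
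\]
\end{lemma}

\begin{proof}
Write $z=x/y=\zeta^2$ and $\lambda=q(z-1)$. Since $\bar u-(q\sqrt x+(1-q)\sqrt y)^2=q(1-q)(\sqrt x-\sqrt y)^2$,
\begin{equation}\label{eq:J}
J\ge\frac{3q(\sqrt x-\sqrt y)^2}{8\sqrt{\bar u}} .
\end{equation}
If $qz\le1$, then $T-\bar u=y(e^\lambda-1-\lambda)$ and $\bar u\le2y$, so that
\begin{equation}\label{eq:J2}
J\ge\frac{q\sqrt y\,(\zeta-1)^2}{4},\qquad \frac J{\bar u}\ge\frac{q(\zeta-1)^2}{8\sqrt y}.
\end{equation}

\emph{Case $z\le1$.} Here $T-\bar u\le y\lambda^2/2\le2q^2y(\zeta-1)^2\le8qJ$. Taking $a=q'$ in \eqref{eq:T} gives $G\ge-h(q',q)\ge-(q-q')^2/q$. Hence the first two terms of the claimed bound have a nonnegative sum.

\emph{Case $1<z\le1/q$.} Here $0<\lambda\le1$, so $e^\lambda-1-\lambda\le\lambda^2/2+\lambda^{5/2}/4$. We use the identity
\[
y(z-1)^2=x(z-1-\log z)+y(2\zeta^2\log\zeta-\zeta^2+1).
\]
The first term is at most $G/q$, because $G=q(z-1)-q'\log z$ and $x\le1$. The last bracket vanishes together with its derivative at $\zeta=1$, and its second derivative is $4\log\zeta+4\le4\zeta$. So the second term is at most $2y\zeta(\zeta-1)^2\le2\sqrt y(\zeta-1)^2$. By \eqref{eq:J2}, $y\lambda^2/2\le qG/2+4qJ$. Next, $(z-1)^{5/2}\le4\zeta^3(\zeta-1)^2$ gives
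\[
y\lambda^{5/2}/4\le q^{5/2}x^{3/2}y^{-1/2}(\zeta-1)^2\le8q^{3/2}J/\bar u .
\]

\emph{Case $z>1/q$.} Here $G\ge0$, because $T\ge\bar u\ge x^qy^{1-q}\ge x^{q'}y^{1-q'}$. Also $T-\bar u\le2qx$, $\bar u\le2qx$ and $(\sqrt x-\sqrt y)^2\ge x/4$. By \eqref{eq:J}, $J/\bar u\ge(qx)^{-1/2}/32$. Therefore $T-\bar u\le64q^{3/2}J/\bar u$.
\end{proof}

Under (U) the probability $q_s$ can become large near the end of the word. This happens mostly when a single 1 is left, and the second lemma handles that phase.

\begin{lemma}\label{lem:last}
Let $x_1,\dots,x_n\in(0,1]$, $v_1=x_1$, and $v_i=T_{1/i}(x_i,v_{i-1})$ for $i\ge2$. Then
\[
nv_n\le\sum_{i=1}^n\Big(1-\frac1{2i}\Big)x_i+\frac12\log(1+nv_n)+C .
\]
\end{lemma}

\begin{proof}
Let $\omega_i=\exp(1+\frac12+\dots+\frac1i-\gamma)$, where $\gamma$ is Euler's constant. The standard estimates of the harmonic numbers give $i\le\omega_i\le i+1$ and $\omega_i=i+\frac12+O(1/i)$. Put $s_i=\omega_iv_i$ and, for $i\ge2$,
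\[
c_i=x_i\omega_{i-1}/i=\big(1-\tfrac1{2i}\big)x_i+O(i^{-2}),\qquad c_i\le1 .
\]
By \eqref{eq:Tb},
\[
s_{i-1}\le s_i\le\min\{s_{i-1}e^{c_i/s_{i-1}},\;2e\max(1,s_{i-1})\}.
\]
If $s_n<1$ there is nothing to prove. Otherwise let $i_0$ be the first index with $s_{i_0}\ge1$, so that $s_{i_0}\le2e$. For $i>i_0$ put $\lambda_i=\log(s_i/s_{i-1})$. Then $0\le\lambda_i\le\lambda_is_{i-1}\le c_i\le1$, and
\[
s_i-s_{i-1}\le s_{i-1}\lambda_i\Big(1+\frac{\lambda_i}2+\frac{\lambda_i^2}4\Big)\le c_i+\frac{\lambda_i}2+\frac{\lambda_i^2}4 .
\]
Furthermore $\lambda_i^2\le\lambda_i/s_{i-1}\le2(1/s_{i-1}-1/s_i)$. Summing over $i>i_0$ gives $s_n\le2e+\sum_{i\ge2}c_i+\frac12\log s_n+\frac12$. The claim follows from $nv_n\le s_n\le2nv_n$.
\end{proof}

\subsection{The Total Cost}

The next theorem shows that the costs of all $n$ steps add up to a quantity that does not depend on $n$.

\begin{theorem}\label{thm:single}
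There is an absolute constant $C_0$ with the following property. Under (I) or (U), every function $f$ with values in $(0,1]$ and mean $\alpha=\E f(\xi)$ satisfies
\[
\bar\cT f\le\alpha+(1-\alpha)\eta(p)+C_0p .
\]
\end{theorem}

\begin{proof}
The case $p=0$ is trivial. So is $p>1/4$, because $\bar\cT f\le1$. Otherwise put $g=p+(1-p)f\ge f$ and $\beta=\E g\in[\alpha,\alpha+p]$. It suffices to bound $\bar\cT g$. The process \eqref{eq:u} for $g$ takes values in $[p,1]$.

Let $\bar u_s,G_s,J_s$ be the quantities of Lemma~\ref{lem:step} at step $s$, with $q'$ specified below. Then $\bar u_s=\E[u_{s+1}\mid\mathcal F_s]\le u_s$. By Jensen's inequality and $1/(\sqrt{\bar u}-J)\ge1/\sqrt{\bar u}+J/\bar u$,
\begin{equation}\label{eq:tel}
0\le J_s\le\E\big[\sqrt{u_s}-\sqrt{u_{s+1}}\mid\mathcal F_s\big],\qquad
\frac{J_s}{\bar u_s}\le\E\big[u_{s+1}^{-1/2}-u_s^{-1/2}\mid\mathcal F_s\big].
\end{equation}

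\emph{Law (I).} Take $q'=q_s$, so that $G_s=\E[\log u_s-\log u_{s+1}\mid\mathcal F_s]\ge0$. Sum Lemma~\ref{lem:step} over $s$, using $q_s\le p$ and \eqref{eq:tel}. This gives
\[
u_0-\beta\le\tfrac p2\,\E\log(1/g)+8p+64p^{3/2}p^{-1/2}.
\]
Concavity of the logarithm gives $\log(1/g)\le(1-f)\log(1/p)$, and the claim follows.

\emph{Law (U), step 1: stopping.} Fix $\sigma$, and let $(u_s)$ be the process for $g\circ\sigma$. Let $n_s=n-s$, and let $m_s$ be the number of ones among the last $n_s$ letters. Then $q_s=m_s/n_s$ is a martingale for $s\le n-1$. Define
\[
\tau=\min\{s:m_s=1\text{ or }q_s>1/4\}\le n-1,\qquad q^*=\max_{s<\tau}q_s,
\]
with $q^*=0$ if $\tau=0$. The conditional probability that the last two letters are ones is $m_s(m_s-1)/(n_s(n_s-1))$. It is a martingale with mean at most $p^2$, and it is at least $q_s^2/2$ for $s<\tau$. Doob's inequality gives $P(q^*\ge v)\le2p^2/v^2$. Since $q_\tau\le\max(p,2q^*)$, we obtain, for $\kappa\in\{1,3/2\}$,
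\begin{equation}\label{eq:mom}
\E(q^*)^\kappa\le Cp^\kappa,\quad \E q_\tau^{3/2}\le Cp^{3/2},\quad P(q_\tau>1/4)\le Cp^2,\quad \E q_\tau=p .
\end{equation}

\emph{Step 2: the cost before $\tau$.} For $s<\tau$ apply Lemma~\ref{lem:step} with $q'=q_s'=(m_s-1)/(n_s-1)$, the value of $q_{s+1}$ after a one. We sum its four terms separately.

The martingale property of $q_s$ gives
\[
q_sG_s=\E[q_s\log u_s-q_{s+1}\log u_{s+1}\mid\mathcal F_s].
\]
As $u_0\le1$, the first terms contribute at most $\frac12\E[q_\tau\log(1/u_\tau)]$.

We have $q_s-q_s'\le1/n_s$ and $P(m_s\ge2)\le\E\binom{m_s}2\le n_s^2p^2$. So the second terms contribute at most $\sum_{i\ge1}\min(i^{-2},p^2)\le Cp$.

For the other terms, let $D_s\ge0$ be the conditional increments of a submartingale with values in an interval of length $B$. For $v>0$ let $\tau_v$ be the first $s$ with $q_s^\kappa>v$. Then
\[
\E\sum_{s<\tau}q_s^\kappa D_s\le\int_0^\infty\E\Big[\mathbf 1\{\tau_v<\tau\}\sum_{s\ge\tau_v}D_s\Big]dv\le B\,\E(q^*)^\kappa .
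\]
Apply this to $-\sqrt{u_s}$ with $\kappa=1$, $B=1$, and to $u_s^{-1/2}$ with $\kappa=3/2$, $B=p^{-1/2}$. By \eqref{eq:tel} and \eqref{eq:mom}, the third and fourth terms contribute at most $Cp$. Altogether,
\begin{equation}\label{eq:R}
u_0\le\E Z+Cp,\qquad Z=u_\tau+\tfrac12q_\tau\log(1/u_\tau).
\end{equation}

\emph{Step 3: the last one.} On $\{m_\tau>1\}$ we have $q_\tau>1/4$ and $Z\le1+\log(1/p)$. By \eqref{eq:mom} this event contributes at most $Cp$ to $\E Z$.

On $\{m_\tau=1\}$ write $q=q_\tau=1/n_\tau$. Let $g_i$ be the value of $g\circ\sigma$ when the remaining one is the $i$-th letter from the end. Lemma~\ref{lem:last} applies to $g_1,\dots,g_{n_\tau}$, with $v_{n_\tau}=u_\tau\ge p$. Hence
\begin{align*}
Z&\le q\sum_{i\le n_\tau}\Big(1-\frac1{2i}\Big)g_i+\frac q2\log\Big(\frac1p+\frac1q\Big)+Cq\\
&\le q\sum_{i\le n_\tau}\Big(1-\frac1{2i}\Big)g_i+\frac q2\log\frac1p+C(p+q).
\end{align*}
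Now average over $\sigma$. The variables $\tau$, $m_\tau$ and $q$ depend only on the word $\xi$. For each fixed word with $pn$ ones, the average of $g\circ\sigma$ is $\beta$. So the first term has average at most
\[
\beta-\beta\,\frac q2\log\frac1q\le\beta-\beta\,\frac q2\log\frac1p+q^{3/2}p^{-1/2}.
\]
On $\{m_\tau=1\}$ the average of $Z$ is therefore at most
\[
\beta+(1-\beta)\frac{q_\tau}2\log\frac1p+C\big(p+q_\tau+q_\tau^{3/2}p^{-1/2}\big).
\]
This expression is nonnegative, so we may integrate it over the whole space. By \eqref{eq:mom} and \eqref{eq:R}, $\bar\cT g\le\beta+(1-\beta)\eta(p)+Cp$. Finally, $\alpha\le\beta\le\alpha+p$.
\end{proof}

\section{Joint Law of the Encoded Sequences}

\subsection{Fixed and Learned Encodings}

Let $X_1,\dots,X_N$ be independent observations in any measurable space. They are identically distributed on each of $k+1$ consecutive segments $I_0,\dots,I_k$. Cells $B^{(1)},\dots,B^{(V)}$, with $V\ge2$, define the sequences $E^{(j)}=(\mathbf 1\{X_t\in B^{(j)}\})_{t\le N}$ and the labels $L_t=\{j:X_t\in B^{(j)}\}$. We assume $|L_t|\le r$, so that $r=1$ for disjoint cells. The cells need not cover the space.

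\emph{Fixed cells} do not depend on the data. For them we put
\[
p_j=\max_tP(X_t\in B^{(j)}),\qquad\eta_j=\eta(p_j).
\]

\emph{Learned cells} are computed from the unordered sample, possibly with independent randomization. The K-means and nearest-neighbor cells of Wang and Hsieh (2021) are an example. For learned cells, all probabilities are conditional on the table that records how often each label occurs in each segment. Permuting observations within segments preserves their law and leaves the cells unchanged. Given the table, the labels are therefore arranged uniformly within each segment, and independently across segments. Let $p_{ij}$ be the fraction of the observations of $I_i$ that fall in $B^{(j)}$, and put
\[
p_j=\sum_{i=0}^kp_{ij},\qquad\eta_j=\sum_{i=0}^k\eta(p_{ij}).
\]

In both cases write $\Lambda=\sum_jp_j$ and $\Gamma=\sum_j\eta_j$. Then $\Lambda\le r(k+1)$. Since $\eta(p)\le\frac p2\log V+1/V$,
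\begin{equation}\label{eq:Gamma}
\Gamma\le\tfrac\Lambda2\log V+1\ \ \text{(fixed)},\qquad \Gamma\le\tfrac\Lambda2\log V+k+1\ \ \text{(learned)}.
\end{equation}
For fixed cells, suppose that the laws of all observations are bounded by $\Lambda_0$ times one probability measure. Then $\Lambda\le r\Lambda_0$, however many change points there are.

\subsection{The Product Inequality}

The following is our main result. It requires no regularity of the functions $f_j$.

\begin{theorem}\label{thm:main}
Let the cells be fixed or learned. For $j\le V$ let $f_j:\{0,1\}^N\to[0,1]$, $\alpha_j=\E f_j(E^{(j)})$ and $b_j\ge0$. Then
\[
\Big(\E\prod_{j=1}^V\big(b_j+f_j(E^{(j)})\big)^{1/r}\Big)^r\le\prod_{j=1}^V\big(b_j+\alpha_j+(1-\alpha_j)\eta_j+C_0p_j\big).
\]
\end{theorem}

\begin{proof}
By continuity we may assume $f_j>0$.

First consider a single label $L$ with law $\mu$, and let $q_j=\mu(j\in L)$. For any law $\nu\ll\mu$ put $a_j=\nu(j\in L)$. Since $|L|\le r$ and $h$ is subadditive, the Kullback--Leibler divergence satisfies
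\begin{equation}\label{eq:one}
rD(\nu\|\mu)=r\sum_lh(\nu_l,\mu_l)\ge\sum_j\sum_{l\ni j}h(\nu_l,\mu_l)\ge\sum_jh(a_j,q_j).
\end{equation}
Let $U_j$ equal $x_j>0$ if $j\in L$ and $y_j>0$ otherwise. Take $\nu$ proportional to $\mu\prod_jU_j^{1/r}$. By \eqref{eq:one} and \eqref{eq:T},
\begin{equation}\label{eq:dec}
\begin{aligned}
r\log\E\prod_jU_j^{1/r}&=\sum_j\big(a_j\log x_j+(1-a_j)\log y_j\big)-rD(\nu\|\mu)\\
&\le\sum_j\log T_{q_j}(x_j,y_j).
\end{aligned}
\end{equation}

Next suppose that the cells are fixed, or that they are learned and $k=0$. Reveal the labels one at a time in a given order. Conditionally on all revealed labels, the probability that the next label contains $j$ depends only on the revealed letters of $E^{(j)}$. Indeed, it is a constant for fixed cells. For learned cells it is the fraction of ones among the unrevealed letters of $E^{(j)}$.

Let $(u^{(j)}_s)$ be the process \eqref{eq:u} for a positive function $g_j$ of $E^{(j)}$, read in this order. By \eqref{eq:dec}, $\prod_j(u_s^{(j)})^{1/r}$ is a supermartingale, so $(\E\prod_jg_j^{1/r})^r\le\prod_ju_0^{(j)}$. For learned cells, take logarithms, average over all orders and apply Jensen's inequality. In both cases,
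\begin{equation}\label{eq:prod}
\Big(\E\prod_jg_j(E^{(j)})^{1/r}\Big)^r\le\prod_j\bar\cT_jg_j,
\end{equation}
where $\bar\cT_j$ is the operator of Section~2 for the law of $E^{(j)}$. Take $g_j=b_j+f_j$, and apply \eqref{eq:sub} and Theorem~\ref{thm:single}.

Finally, let the cells be learned and $k\ge1$. Apply \eqref{eq:prod} to the last segment with the others held fixed, then to the one before it, and so on. This gives \eqref{eq:prod} with $\bar\cT_j=\bar\cT_{0j}\cdots\bar\cT_{kj}$, where $\bar\cT_{ij}$ acts on segment $i$. Such compositions are monotone and satisfy \eqref{eq:sub}. Let $f_j'$ be the mean of $f_j$ over the last segment. Theorem~\ref{thm:single} gives
\[
\bar\cT_{kj}f_j\le\big(1-\eta(p_{kj})\big)f_j'+\eta(p_{kj})+C_0p_{kj}.
\]
The function $f_j'$ has values in $(0,1]$ and mean $\alpha_j$. Induction on $k$ and \eqref{eq:sub} now give $\bar\cT_jf_j\le\alpha_j+(1-\alpha_j)\eta_j+C_0p_j$.
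\end{proof}

The theorem has a purely combinatorial case. Let $N=VM$, and let $\mathcal H_1,\dots,\mathcal H_V$ be families of $M$-subsets of $\{1,\dots,N\}$ with densities $\alpha_1,\dots,\alpha_V$. A uniform ordered partition $(A_1,\dots,A_V)$ into $M$-sets satisfies
\[
P(A_j\in\mathcal H_j\text{ for all }j)\le\prod_{j=1}^V\Big(\alpha_j+(1-\alpha_j)\frac{\log V}{2V}+\frac{C_0}V\Big).
\]
For $M=1$ the left side is a normalized permanent. Bregman (1973) bounds it by the product of the factors $(d_j!)^{1/d_j}/(V!)^{1/V}$, where $d_j=\alpha_jV$. For fixed $\alpha_j>0$ this factor is $\alpha_j+(1-\alpha_j)\frac{\log V}{2V}+O(1/V)$. Thus, to this precision, Bregman's bound holds uniformly over all block sizes.

\subsection{Comparison with Independent Votes}

A \emph{cell statistic} $Y_j$ is a function of $E^{(j)}$ and of a private random seed. The seeds are independent of each other and of everything else. The next theorem lets one analyze any rule for aggregating such statistics under independence.

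\begin{theorem}\label{thm:dom}
Let $r=1$, and let each cell statistic $Y_j$ take values in a set of size $\ell$. Put $\delta_j=(\ell-1)\eta_j+C_0\ell p_j$ and $K=\exp(\sum_j\delta_j)$. There are independent variables $Y_j'$, with the law of $Y_j'$ within total variation distance $\delta_j$ of that of $Y_j$, such that
\[
P(Y\in A)\le K\,P(Y'\in A)\quad\text{for every set }A.
\]
Moreover $D(P_Y\|\bigotimes_jP_{Y_j})\le\log K$. If $k=0$, then $K\le e^{C\ell}\,V^{(\ell-1)/2}$.
\end{theorem}

\begin{proof}
Let $\alpha_j(y)=P(Y_j=y)$ and $\varepsilon_j(y)=(1-\alpha_j(y))\eta_j+C_0p_j$. Then $\sum_y\varepsilon_j(y)=\delta_j$. Theorem~\ref{thm:main} with $f_j=P(Y_j=y_j\mid E^{(j)})$ and $b_j=0$ gives
\[
P(Y=y)\le\prod_j\big(\alpha_j(y_j)+\varepsilon_j(y_j)\big).
\]
Giving $Y_j'$ the law $(\alpha_j+\varepsilon_j)/(1+\delta_j)$ proves the first claim. The same inequality bounds the divergence by $\sum_j\E[\varepsilon_j(Y_j)/\alpha_j(Y_j)]\le\sum_j\delta_j$. The last claim follows from \eqref{eq:Gamma} and $\Lambda\le1$.
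\end{proof}

The case $\ell=2$, $k=0$ is \eqref{eq:intro}. With change points, $K$ remains polynomial in $V$ if $k$ is bounded. For fixed cells it is enough that $\Lambda$ is bounded. The theorem also applies to any subcollection of cells. For example, if $k=0$ and the cells have mass $1/V$, Pinsker's inequality shows that any $o(V/\log V)$ of the votes are asymptotically independent in total variation, uniformly in $N$.

\subsection{Sharpness}

The logarithmic terms above are necessary, and their constants are exact.

\begin{theorem}\label{thm:sharp}
Let $k=0$ and $r=1$.
\begin{itemize}
\item[(a)] For each $\ell\ge2$ and each multiple $V$ of $\ell$, there are learned cells and $\ell$-valued cell statistics with
\[
D\Big(P_Y\Big\|\bigotimes_jP_{Y_j}\Big)=\frac{\ell-1}2\log V+O_\ell(1).
\]
If $P_Y\le KQ$ for some product law $Q$, then $K\ge c_\ell V^{(\ell-1)/2}$, where $c_\ell>0$.
\item[(b)] If $\eta(p)$ is replaced by $cp\log(1/p)$ with $c<1/2$, then Theorem~\ref{thm:main} fails for every value of $C_0$. This holds for fixed and for learned cells.
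\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $N=V$ real observations from a continuous law, and let cell $j$ contain only the $j$-th smallest. Cut the time axis into $\ell$ equal blocks, and let $Y_j$ be the block in which that observation occurs. Then $Y$ is uniform on the words in which each letter appears $V/\ell$ times, and its marginals are uniform. The divergence equals $V\log\ell-\log\big(V!/((V/\ell)!)^\ell\big)$, and Stirling's formula gives the stated value. Also $\log K\ge D(P_Y\|Q)\ge D(P_Y\|\bigotimes_jP_{Y_j})$.

(b) For learned cells, the proof of Theorem~\ref{thm:dom} would bound the divergence in (a) by $c(\ell-1)\log V+O_\ell(1)$, a contradiction.

For fixed cells, fix $m\ge2$ and let $g\to\infty$. Take $V=m^2g$ cells of probability $1/V$, and $N=mg$. Cut the time axis into $m$ blocks of length $g$, and assign $g$ cells to each block, using $N$ different cells. For an assigned cell, let $f_j$ indicate that $E^{(j)}$ has a single one and that it lies in the assigned block. For the other cells, let $f_j$ indicate that $E^{(j)}=0$. The means are $(g/V)(1-1/V)^{N-1}$ and $(1-1/V)^N$, respectively. Thus
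\[
\E\prod_jf_j=\frac{(g!)^m}{V^N},\qquad\prod_j\alpha_j=\Big(\frac gV\Big)^N\Big(1-\frac1V\Big)^{N(V-1)}.
\]
The logarithm of their ratio is $\frac m2\log V+O_m(1)$. The modified inequality would bound it by
\[
\frac{c\log V+C_0}{V}\sum_j\frac1{\alpha_j}\le\big(c(m+1)e^{1/m}+o(1)\big)\log V .
\]
Letting $g\to\infty$ and then $m\to\infty$ gives $c\ge1/2$.
\end{proof}

\section{Stability Change Point Analysis}

\subsection{The Voting Rule}

We use the rule of Wang and Hsieh (2021). An arbitrary detector maps $E^{(j)}$ and a private seed to a set $\mathcal S^{(j)}$ of time points. The vote share and the selected set are
\[
\Pi(t)=\frac1V\sum_{j=1}^V\mathbf 1\{t\in\mathcal S^{(j)}\},\qquad\mathcal S_\pi=\{t:\Pi(t)\ge\pi\},
\]
where $\pi\in(0,1)$. Let $\mathcal N$ be a set of noise locations, on which $\E\Pi(t)\le\theta_0$. Let $\mathcal A$ be a set of admissible locations, on which $\E\Pi(t)\ge\theta_1$. The selection probabilities need not be constant on these sets.

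\subsection{Error Control}

The dependence between the cells enters only through the shift
\[
\varepsilon=(\Gamma+C_0\Lambda)/V .
\]
By \eqref{eq:Gamma}, $\varepsilon=O(\log V/V)$ when $r$ and $k$ are bounded. For fixed cells it is enough that $\Lambda$ is bounded.

\begin{theorem}\label{thm:err}
For fixed or learned cells and any detectors,
\begin{align*}
\E|\mathcal S_\pi\cap\mathcal N|&\le|\mathcal N|\exp\Big(-\frac Vr\kl(\pi,\theta_0+\varepsilon)\Big)&&\text{if }\pi>\theta_0+\varepsilon,\\
\E|\mathcal A\setminus\mathcal S_\pi|&\le|\mathcal A|\exp\Big(-\frac Vr\kl(\pi,\theta_1-\varepsilon)\Big)&&\text{if }\pi<\theta_1-\varepsilon .
\end{align*}
\end{theorem}

\begin{proof}
Fix $t\in\mathcal N$ and $\lambda>0$, and let $f_j=P(t\in\mathcal S^{(j)}\mid E^{(j)})$. Apply Jensen's inequality to the seeds, then Theorem~\ref{thm:main} with $b_j=1/(e^\lambda-1)$, and then the inequality of arithmetic and geometric means. This gives
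\[
\E e^{\lambda V\Pi(t)/r}\le\E\prod_j\big(1+(e^\lambda-1)f_j\big)^{1/r}\le\big(1+(e^\lambda-1)(\theta_0+\varepsilon)\big)^{V/r}.
\]
Markov's inequality with the best $\lambda$ bounds $P(\Pi(t)\ge\pi)$ by the first exponential. Sum over $t\in\mathcal N$. For the second bound, apply the same argument to $1-f_j$.
\end{proof}

The limiting exponents $\kl(\pi,\theta_i)/r$ cannot be improved. To see this, take $r$ copies of each of $V/r$ disjoint fixed cells. Give each distinct cell its own block of time points, and let it vote if it is visited during that block. The distinct votes are then exactly independent, and Cram\'er's theorem gives these exponents.

Suppose that $\theta_0<\pi<\theta_1$ are fixed and that $\varepsilon\to0$. If
\[
V\ge\frac{(1+\delta)\,r\log N}{\min_i\kl(\pi,\theta_i)}
\]
for some $\delta>0$, then with probability tending to one $\mathcal S_\pi$ contains all of $\mathcal A$ and none of $\mathcal N$. So any fixed advantage of the base detector is amplified to exact separation by logarithmically many cells.

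For $r=1$, the exponents of Wang and Hsieh (2021, Theorem~3) are strictly smaller than the limiting ones here, because $\kl((1\pm\xi)\theta,\theta)>\theta\xi^2/(2+\xi)$. For fixed parameters and bounded $k$, their inequalities therefore do hold for all large $V$, uniformly in $N$.

\section{Weighting Strategy}

Theorem~\ref{thm:main} is less useful in three situations. Our value of $C_0$ is large, which matters for moderate $V$. The additive term dominates when votes are very rare. For learned cells it also grows with $k$. A multiplicative companion covers all three. Define
\[
\rho(q)=\int_0^1q^s\,ds=\frac{1-q}{\log(1/q)},\qquad w(p)=1-\rho\big(p\log(e/p)\big).
\]
The function $\rho$ is increasing and concave, with $\rho(q)\ge q$. Hence $w$ is decreasing and convex on $[0,1]$, and $w(p)=1-(1+o(1))/\log(1/p)$ as $p\to0$.

\begin{theorem}\label{thm:w}
For learned cells let $w_j=w(\max_ip_{ij})$. Then all nonnegative functions $g_j$ satisfy
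\[
\E\prod_jg_j(E^{(j)})^{w_j/r}\le\prod_j\big(\E g_j(E^{(j)})\big)^{w_j/r}.
\]
\end{theorem}

\begin{proof}
We may assume $g_j>0$. It suffices to treat one segment with any weights $0\le w_j\le w(p_j)$, since the segments can then be integrated out in turn. Let $\mu$ be the law of the label sequence, and let $\nu$ be proportional to $\mu\prod_jg_j^{w_j/r}$. Let $D_j$ be the divergence of the law of $E^{(j)}$ under $\nu$ from its law under $\mu$. Then
\[
r\log\E_\mu\prod_jg_j^{w_j/r}=\sum_jw_j\E_\nu\log g_j-rD(\nu\|\mu),
\]
and $\E_\nu\log g_j\le D_j+\log\E_\mu g_j$. So it is enough to show that $\sum_jw(p_j)D_j\le rD(\nu\|\mu)$.

Draw the labels from $\nu$, and reveal them in an independent uniform order $\sigma$. Let $a_s^{(j)}$ and $q_s^{(j)}$ be the probabilities, under $\nu$ and $\mu$, that the next letter of sequence $j$ is a one, given $\sigma$ and the first $s$ letters of that sequence. The chain rule, \eqref{eq:one} and the convexity of $h$ give
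\begin{equation}\label{eq:chain}
rD(\nu\|\mu)\ge\sum_j\sum_s\E h(a_s^{(j)},q_s^{(j)}),\qquad D_j=\sum_s\E\kl(a_s^{(j)},q_s^{(j)}).
\end{equation}

We claim that $h(1-a,1-q)\le\rho(q)\kl(a,q)$ for $0<q<1$. By Taylor's formula, $h(1-a,1-q)/\kl(a,q)$ is the mean of $v$ under the density proportional to $|a-v|/(v(1-v))$ between $q$ and $a$. If $a<q$, this mean is at most $q\le\rho(q)$. If $a>q$, the density is $1/v$ times the nonincreasing function $(a-v)_+/(1-v)$ on $[q,1)$. The mean is then at most the mean under $dv/v$, which is $\rho(q)$. This proves the claim, and so $h(a,q)\ge(1-\rho(q))\kl(a,q)$. Steps with $q\in\{0,1\}$ have $a=q$ and contribute nothing.

Fix $j$ and drop it from $a_s$ and $q_s$. Let $\xi$ be the word $E^{(j)}$ read in the order $\sigma$. Let $R_s$ be the likelihood ratio of $\nu$ to $\mu$ for its first $s$ letters, given $\sigma$. Because $\sigma$ is uniform, $\xi$ has law (U) even under $\nu$. It is also independent of the two lists that record the positions of the ones and of the zeros in order of exposure. Given $\xi$, the ratio $R_s$ is the likelihood ratio of initial parts of these two lists, and these parts grow with $s$. By data processing, $d_s=\E[\log R_s\mid\xi]$ is nondecreasing in $s$, from $0$ to $D_j$. Hence
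\[
\sum_s\E\rho(q_s)\kl(a_s,q_s)=\E\sum_s\rho(q_s)(d_{s+1}-d_s)\le D_j\,\rho\big(\E\max_sq_s\big).
\]
Doob's inequality gives $\E\max_sq_s\le\int_0^1\min(1,p_j/v)\,dv=p_j\log(e/p_j)$. Therefore $\sum_s\E h(a_s,q_s)\ge w(p_j)D_j$, and \eqref{eq:chain} completes the proof.
\end{proof}

With one observation per cell, the best common weight is $\log V!/(V\log V)$ (Bristiel and Caputo, 2021). So the loss $1-w(1/V)\sim1/\log V$ is asymptotically optimal.

The weights give a scan that involves no unknown selection probability. Fix a family $\mathcal I$ of time intervals and $\theta,\delta\in(0,1)$. For each $I\in\mathcal I$, cell $j$ casts a vote $Y_j(I)\in\{0,1\}$ based on its sequence on $I$ and a private seed. The vote may be any permutation test of level $\theta$. That is, its mean is at most $\theta$ when the ones in $I$ are rearranged uniformly. Let $p_j(I)$ be the observed fraction of ones in $I$, and put
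\[
W(I)=\sum_jw(p_j(I)),\qquad\Pi(I)=\frac1{W(I)}\sum_jw(p_j(I))\,Y_j(I).
\]
Report $I$ if $W(I)>0$, $\Pi(I)>\theta$ and $W(I)\kl(\Pi(I),\theta)\ge r\log(|\mathcal I|/\delta)$.

\begin{corollary}
For fixed or learned cells and any distributions, with probability at least $1-\delta$ every reported interval contains a change point. Moreover $W(I)\ge Vw(r/V)$ for $r\le V$, whatever the sizes of the cells.
\end{corollary}

\begin{proof}
If $I$ lies within one segment, its labels are arranged uniformly given their counts. Condition on these counts, and apply Theorem~\ref{thm:w} on $I$ with $g_j=\E[e^{\lambda Y_j(I)}\mid E^{(j)}]$ and $\lambda>0$. Together with Jensen's inequality for the seeds, this gives
\[
\E e^{\lambda W(I)\Pi(I)/r}\le(1-\theta+\theta e^\lambda)^{W(I)/r}.
\]
By Chernoff's argument, $I$ is reported with probability at most $\delta/|\mathcal I|$. A union bound gives the first claim. The second holds because $w$ is convex and decreasing, and $\sum_jp_j(I)\le r$.
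\end{proof}

For example, $50$ disjoint cells count as at least $30$ independent votes in this bound.

\section*{Conclusion}

Splitting the sample space yields replicates that are almost as good for error control as independent ones. Uniformly over the length of the series and the detectors, $V$ votes on a homogeneous sample are dominated by independent votes at a cost of order $\sqrt V$, and this order is exact. This gives stability change point detection a rigorous finite-sample error control with the optimal limiting exponent.

The results concern aggregation. They do not show that a particular base detector satisfies $\theta_1>\theta_0$, and they assume independence over time. For learned cells, the selection probabilities in Theorem~\ref{thm:err} are conditional on the table of label counts. Whether the dependence on $k$ in Theorem~\ref{thm:main} can be removed for learned cells is left open.

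\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.} 2011, 2177--2216.

Beinrucker, A., Dogan, \"U. and Blanchard, G. (2016). Extensions of stability selection using subsamples of observations and covariates. \emph{Stat. Comput.} 26, 1059--1077.

Bregman, L. M. (1973). Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14, 945--949.

Bristiel, A. and Caputo, P. (2021). Entropy inequalities for random walks and permutations. arXiv:2109.06009.

Caputo, P. and Salez, J. (2024). Entropy factorization via curvature. arXiv:2407.13457.

Carlen, E. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 373--405.

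Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.} 13, 1--17.

Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 99--124.

Frankl, P. and Kupavskii, A. (2022). The Erd\H{o}s Matching Conjecture and concentration inequalities. \emph{J. Combin. Theory Ser. B} 157, 366--400.

Garsia, A. M. (1973). \emph{Martingale Inequalities}. Benjamin.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hore, R. and Ramdas, A. (2026). Conformal changepoint localization. arXiv:2602.06267.

Luria, Z. (2017). New bounds on the number of $n$-queens configurations. arXiv:1705.05225.

Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. R. Stat. Soc. B} 72, 417--473.

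Mitzenmacher, M. and Upfal, E. (2005). \emph{Probability and Computing}. Cambridge University Press.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A} 77, 161--164.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. \emph{J. R. Stat. Soc. B} 75, 55--80.

Wang, X. and Hsieh, F. (2021). An encoding approach for stable change point detection. arXiv:2105.05341.

Wei, Z., Bao, Y., Ren, H. and Chen, N. (2026). Interval localization for multiple change-points with error rate control. arXiv:2610.10271.

\endgroup
\end{document}
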